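\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sol}{\mathcal{S}}

\begin{document}

\title{Condensation and cluster weights in the critical window of model RB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model RB is the standard random constraint satisfaction problem with growing domains. It has $N$ variables with $N^\alpha$ values each, and every constraint forbids a fraction $p$ of the tuples on $k$ variables. The model has been believed to have no condensation transition. Under the usual conditions $\alpha>1/k$ and $p<1-1/k$, we prove that it has one exactly when an explicit exponent $\gamma$ is smaller than $1$. The condensed phase cannot be seen at any fixed constraint density, but it lasts for order $\lambda=N^{1-\gamma}$ constraints. It begins when the expected number of solutions falls to $2^{(1+o(1))\lambda}$, and it ends, together with satisfiability, at $e^{(1/2+o(1))\lambda}$. Inside this phase we determine the entropy and show that a bounded number of clusters carry almost all solutions. A second explicit exponent $\gamma'$ governs their weights. If $\gamma'<1$, the weights converge to the Poisson--Dirichlet law of one-step replica symmetry breaking, with an explicit Parisi parameter. If $\gamma'>1$, the dominant clusters are cubes and the Poisson--Dirichlet law fails.
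\end{abstract}

\maketitle

\section{Introduction}

A constraint satisfaction problem (CSP) asks for values of $N$ discrete variables that are compatible with each of $M$ constraints. When the constraints are random, the set of solutions changes shape several times as $M$ grows. According to the cavity method \cite{KMRSZ,MRS}, it first breaks into many clusters, then condenses onto a bounded number of them, and finally disappears. In the condensed phase, the fractions of solutions held by the clusters should follow a Poisson--Dirichlet law. Its parameter $m$, the Parisi parameter, should decrease from $1$ to $0$ across the phase.

Several parts of this picture are theorems when the domain size is fixed. Clustering was proved in \cite{MMZ,ART}, and condensation transitions were established for hypergraph and graph coloring in \cite{CZ,BCHRV}. See \cite{kSAT} for recent work on random $k$-SAT. For random regular NAE-SAT with long clauses, Nam, Sly and Sohn \cite{NSS} proved that a bounded number of clusters dominate the condensed phase. Their theorem does not identify the law of the weights.

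Model RB \cite{XL}, whose domains have size $N^\alpha$, has served as an example in which condensation is missing. With $M=rN\ln N$, it has an explicit satisfiability threshold $r^*$. Cavity computations indicated that replica symmetry holds up to $r^*$ \cite{ZZZX}. Xu, Zhang, Liu and Gong \cite{XZLG} then proved that for fixed $r$ slightly below $r^*$, every cluster holds an exponentially small share of the solutions. They concluded that the model has no condensation transition.

That argument does not cover densities that approach $r^*$ as $N$ grows. We show that a whole condensed phase, with sharp boundaries and polynomially many constraints between them, can lie there. We assume $\alpha>1/k$ and $p<1-1/k$ throughout, where $k$ is the arity and $p$ the tightness of the constraints. The results depend on two exponents $\gamma<\gamma'$, defined in Eq.~\eqref{eq:gamma}.
\begin{itemize}
\item On the mathematical side, we show that model RB has a condensed phase if and only if $\gamma<1$. In that case we locate both ends of the phase and compute the entropy inside it.
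\item On the physical side, we prove the Poisson--Dirichlet prediction throughout the condensed phase when $\gamma'<1$, and we show that it is false when $\gamma<1<\gamma'$. No assumption of large $k$ is needed. The example $k=2$, $\alpha=0.8$, $p=0.4$ of \cite{XZLG} condenses and has Poisson--Dirichlet weights.
\end{itemize}

The entropy comes from a second moment argument for solutions with a prescribed number of free variables, an idea taken from \cite{CZ,CP}. This fixes the number of solutions only up to a factor $e^{o(\lambda)}$, with $\lambda=N^{1-\gamma}$, which is far too coarse to compare one cluster with another. The main step is a switching argument. Giving one frozen variable a second or third value multiplies one cluster by $2$ or $3$ and hardly affects the others. This yields two identities for the weights. Because $\ln3/\ln2$ is irrational, they determine the limit law. The identities play the role that those of Ghirlanda and Guerra \cite{GG} play in spin glasses, and they hold without perturbing the model.

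Section~\ref{sec:model} defines the model and its critical window. Section~\ref{sec:main} states and proves the results, and Sec.~\ref{sec:end} discusses what remains open. Three groups of routine estimates are proved in the appendices.

\section{Model RB and phase transitions}\label{sec:model}

Fix constants
\begin{equation}\label{eq:ass}
k\ge2,\qquad \alpha>1/k,\qquad 0<p<1-1/k,
\end{equation}
and write $q=1-p$ and $d=N^\alpha$. As usual, $d$ and $qd^k$ are treated as integers. There is a set $V$ of $N$ variables, each with domain $D=\{1,\dots,d\}$. An instance $F$ consists of $M$ independent constraints, each generated in two steps.
\begin{enumerate}
\item Its \emph{scope} is a uniformly random set of $k$ variables.
\item Its \emph{table} is a uniformly random set of $qd^k$ allowed tuples in $D^k$.
\end{enumerate}
We write $G$ for the list of scopes and $\deg v$ for the number of scopes containing $v$. Two variables are \emph{neighbors} if they share a scope. The probability that a table contains $i$ given distinct tuples is $q_i=(qd^k)_i/(d^k)_i\le q^i$, where $(\cdot)_i$ is the falling factorial.

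Let $\Sol=\Sol(F)$ be the set of solutions and $X=X(F)$ its size. Then $\E X=d^Nq^M$. For $M=rN\ln N$, this expectation equals $1$ at
\[
r^*=\alpha/\ln(1/q).
\]
Xu and Li \cite{XL} proved that with high probability (w.h.p.) the instance is satisfiable for fixed $r<r^*$ and unsatisfiable for fixed $r>r^*$.

To look closer at $r^*$, define
\begin{equation}\label{eq:gamma}
\Gamma(z)=kr^*(1-q^z)-\alpha z,\qquad
\gamma=\Gamma(1),\qquad
\gamma'=\max_{0\le z\le2}\Gamma(z),\qquad
\lambda=N^{1-\gamma}.
\end{equation}
The function $\Gamma$ is concave and vanishes at $0$. Its derivative $\alpha(kq^z-1)$ is positive at $z=1$. Hence $0<\gamma<\gamma'\le2\gamma$. If $\ln\E X=o(N)$, the mean degree $\kappa=kM/N$ satisfies
\begin{equation}\label{eq:kappa}
\kappa=kr^*\ln N+o(1),\qquad Nd\,e^{-p\kappa}=(1+o(1))\lambda .
\end{equation}
Thus $\lambda$ is asymptotically the expected number of ways to change one variable of a planted solution. For $\gamma<1$, the \emph{critical window} is given by
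\begin{equation}\label{eq:window}
\ln\E X=(t+o(1))\lambda,\qquad\text{that is,}\qquad
M=r^*N\ln N-\frac{(t+o(1))\lambda}{\ln(1/q)},
\end{equation}
with $t>0$ fixed. Adding constraints decreases $t$.

The exponent $\gamma$ has appeared before. Zhao, Xu and Zheng \cite{ZXZ} used the second moment of $X$ to confine the satisfiability transition, for $\gamma<1$, to $O(\lambda)$ constraints around $r^*N\ln N$. (The constant $1/e$ in their Eq.~(4.26) should be $1$, because their Eq.~(4.22) drops an exponential factor from a binomial coefficient. The order stated in their theorem is unaffected.) Xu and Zhang \cite{XZ} showed that a planted solution is isolated when $r>(1+\alpha)/(kp)$. At $r=r^*$ this is the condition $\gamma>1$.

The following heuristic explains our formulas. A planted solution has about $\mathrm{Poisson}(\lambda)$ free variables, nearly all with two values. A cluster with $y\lambda$ free variables has about $2^{y\lambda}$ elements. One therefore expects $e^{\lambda\Sigma(y)}$ such clusters, containing $e^{\lambda s(y)}$ solutions in total, where
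\begin{equation}\label{eq:sigma}
s(y)=t-1+y-y\ln y,\qquad \Sigma(y)=s(y)-y\ln2 .
\end{equation}
The complexity $\Sigma$ has maximum $t-1/2$ at $y=1/2$. The entropy $s$ has its maximum at $y=1$, where $\Sigma(1)=t-\ln2$. For $1/2<t<\ln2$, the larger zero of $\Sigma$ is $2^{m-1}$, where $m\in(0,1)$ is the unique solution of
\begin{equation}\label{eq:m}
t=1-2^{m-1}(1-m\ln2).
\end{equation}
Curves of this form are familiar from the random subcube model \cite{MZ} and from large-$k$ cavity expansions \cite{MRS}.

\section{Solution space structure in the critical window}\label{sec:main}

Call two solutions adjacent if they differ in at most $N/2$ variables. A \emph{cluster} is a connected component of $\Sol$. Theorem~\ref{th:cond}(d) below shows that $N/2$ can be replaced by a constant. A variable is \emph{frozen} in a cluster if it takes only one value there. The \emph{weight} of a cluster is its size divided by $X$, and $w_1\ge w_2\ge\cdots$ are the ranked weights, padded with zeros.

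For $0<m<1$, the Poisson--Dirichlet law $\mathrm{PD}(m,0)$ is obtained by ranking the points of a Poisson process of intensity $y^{-1-m}dy$ on $(0,\infty)$ and dividing them by their sum \cite{PY}. All three theorems assume \eqref{eq:ass}.

\begin{theorem}\label{th:none}
Suppose that $\ln\E X-2\lambda\to\infty$. (For $\gamma\ge1$ this just means $\E X\to\infty$.) Then $X/\E X\to1$ in probability, and w.h.p. two independent uniform solutions agree on only $o(N)$ variables.
\end{theorem}

Each constraint multiplies $\E X$ by $q$. So for $\gamma\ge1$, only a window of $O(1)$ constraints separates this regime from unsatisfiability, and there is no condensed phase.

\begin{theorem}\label{th:cond}
Let $\gamma<1$ and let $M$ satisfy \eqref{eq:window}.
\begin{enumerate}
\item[(a)] If $t\ge\ln2$, then $\lambda^{-1}\ln X\to t$ and $w_1\to0$ in probability.
\item[(b)] If $1/2<t<\ln2$ and $m$ solves \eqref{eq:m}, then $\lambda^{-1}\ln X\to2^{m-1}\ln2<t$ in probability. For every $\varepsilon>0$ there is $K$ such that, for all large $N$,
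\[
\Prob\big(w_1+\dots+w_K\ge1-\varepsilon\ \text{ and }\ w_1\le1-1/K\big)\ge1-\varepsilon .
\]
\item[(c)] If $t<1/2$, then w.h.p. there is no solution.
\item[(d)] If $t>1/2$, then w.h.p. all but a vanishing fraction of the solutions lie in clusters that are connected by moves of at most $1/\gamma$ variables.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:PD}
Let $\gamma<1$, let $M$ satisfy \eqref{eq:window} with $1/2<t<\ln2$, and let $m$ solve \eqref{eq:m}.
\begin{enumerate}
\item[(a)] If $\gamma'<1$, then $(w_1,w_2,\dots)$ converges in law to $\mathrm{PD}(m,0)$. The fraction of variables on which two independent uniform solutions agree converges in law to $m\delta_0+(1-m)\delta_1$.
\item[(b)] If $\gamma'>1$, then w.h.p. all but a vanishing fraction of the solutions lie in clusters that are cubes, that is, products of sets of size one or two. No subsequential limit of the weights is $\mathrm{PD}(m',0)$, for any $m'\in(0,1)$.
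\end{enumerate}
\end{theorem}

By Theorem~\ref{th:cond}(d), these statements remain true if adjacency is defined by any fixed distance of at least $\lfloor1/\gamma\rfloor$. For $\gamma>1/2$ they hold for single-variable moves.

For $k=2$, $\alpha=0.8$ and $p=0.4$, we have $\gamma\approx0.453$ and $\gamma'\approx0.481$. For $k=2$ and $p=1/4$, we have $\gamma\approx0.738\alpha$ and $\gamma'\approx1.042\alpha$. In the latter family, $\alpha=0.8$ gives Poisson--Dirichlet weights, $\alpha=1$ gives condensation onto cubes, and $\alpha=2$ gives no condensation. The possibility that discrete cluster entropies could alter the Poisson--Dirichlet law was noted in \cite[Sec.~3.3]{Z}.

Throughout the proofs we fix
\[
c_0=p^2kr^*/4,\qquad 0<c<\min(1,\alpha,\gamma,c_0),\qquad n=N^{1-c}.
\]
Note that $\lambda=o(n)$, and that $M/d^k\le N^{-\Omega(1)}$ because $\alpha>1/k$. We write $\langle\cdot\rangle$ for the average over a uniform solution $\sigma$ of $F$, and set it to zero if $X=0$.

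\subsection{Clustering of solutions}

Let $\pi(a)$ be the probability that a $\mathrm{Binomial}(N,1/d)$ variable equals $a$. Two assignments that agree on $a$ variables both satisfy a given constraint with probability at most $q^2+pq(a/N)^k$. The expected number of ordered pairs of solutions that agree on exactly $a$ variables is therefore at most $(\E X)^2\psi(a)$, where
\[
\psi(a)=\pi(a)\big(1+(p/q)(a/N)^k\big)^M .
\]
The next lemma refines the pair computations of \cite{XL,ZXZ,XZLG}. It is proved in Appendix~\ref{app:pairs}.

\begin{lemma}\label{l:pairs}
Suppose that $\E X\ge1$ and $N$ is large.
\begin{enumerate}
\item[(a)] $\sum_{n/2\le a\le N-n/2}\psi(a)\le e^{-n}$.
\item[(b)] For each constant $B>0$ there is $\delta>0$ such that $\sum_{a\le\delta N}\pi(a)\big[(1+B(a/N)^k)^M-1\big]=o(1)$.
\item[(c)] $\sum_{a\ge N-n}\psi(a)\le\exp\big((1+o(1))Nde^{-p\kappa}\big)/\E X$.
\end{enumerate}
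\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:none}]
We claim that $\sum_{a<n}\psi(a)\le1+o(1)$ and $\sum_{a\ge n}\psi(a)=o(1)$. Since $\psi$ increases with $M$, we may assume for this purpose that $\ln\E X\le2\lambda+\ln N$. Then \eqref{eq:kappa} holds, and the claim follows from Lemma~\ref{l:pairs}. Chebyshev's inequality now gives $X/\E X\to1$. By Markov's inequality, w.h.p. only $o(X^2)$ pairs of solutions agree on $n$ or more variables.
\end{proof}

From now on $\gamma<1$ and \eqref{eq:window} holds. Call an instance \emph{separated} if
\begin{itemize}
\item any two solutions differ in at most $n/2$ variables or agree on at most $n/2$ variables, and
\item every cluster has at most $n$ variables that are not frozen.
\end{itemize}
Under the first condition, two solutions lie in the same cluster exactly when they differ in at most $n/2$ variables. Let $F_v$ be $F$ with the constraints containing $v$ deleted.

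\begin{lemma}\label{l:sep}
The instance $F$ is separated with probability at least $1-e^{-n/2}$. Given $\deg v=j=O(\ln N)$, the instance $F_v$ is separated with probability at least $1-e^{-n/3}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:pairs}(a), the first condition fails with probability at most $e^{O(\lambda)-n}$. Suppose that it holds and that the second fails for the cluster of $\sigma$. Add up, one at a time, the sets on which other members of the cluster differ from $\sigma$. Stop when the union $U$ has size $u\in(n/2,n]$. For each $v\in U$, some solution agrees with $\sigma$ outside $U$ and gives $v$ a value $b_v\ne\sigma_v$. Every constraint that meets $U$ only in $v$ then allows both the tuple of $\sigma$ and the tuple with $b_v$ substituted.

A random scope meets $U$ in exactly one variable with probability $(1+o(1))ku/N$. So the expected number of such triples $(\sigma,U,(b_v))$ is at most
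\[
\E X\sum_{n/2<u\le n}\binom Nu d^u e^{-(1+o(1))p\kappa u}
\le \E X\sum_{n/2<u\le n}\big(N^{1-\gamma+o(1)}/u\big)^u\le e^{-n}.
\]
This proves the first statement. Given $\deg v=j$, the instance $F_v$ is model RB with $M-j$ constraints, conditioned on $v$ being isolated. That condition has probability $N^{-O(1)}$, and $M-j$ also satisfies \eqref{eq:window}.
\end{proof}

\subsection{Number of solutions}

Given an assignment $\sigma$, a value $b$ is \emph{available} at $v$ if all constraints containing $v$ are satisfied after $\sigma_v$ is replaced by $b$. Let $L_v(\sigma)$ be the number of available values. For fixed $\sigma$, its mean given $G$ is
\[
\theta_v=dq^{\deg v}.
\]
Almost all of $\sum_v\theta_v$ comes from variables of unusually low degree. Let $I_0$ be the set of $v$ with $|\deg v-q\kappa|\le(\ln N)^{2/3}$, and let $I$ consist of the members of $I_0$ that have no neighbor in $I_0$. For $v\in I_0$ we have $\theta_v=N^{-\alpha(kq-1)+o(1)}$, which is polynomially small. Call a constraint \emph{inner} if its scope avoids $I$. Every other constraint contains exactly one variable of $I$. For $v\in I$, the number $L_v(\sigma)$ depends only on the restriction $\tau$ of $\sigma$ to $V\setminus I$.

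The next two lemmas are proved in Appendices~\ref{app:graph} and~\ref{app:L}.

\begin{lemma}\label{l:graph}
We have $\lambda^{-1}\sum_{v\in I}\theta_v\to1$ and $\lambda^{-1}\sum_{v\notin I}\theta_v\to0$ in $L^1$. There is a constant $C$ such that w.h.p. all degrees are at most $\ln^2N$, $|I|\le N^{1-c_0}$, and every $U\subseteq V\setminus I$ with $|U|\le n$ meets at least $\sum_{v\in U}\deg v-C|U|$ inner constraints.
\end{lemma}

\begin{lemma}\label{l:L}
Condition on $G$. Let $v\in I$ and $\tau,\tau'\in D^{V\setminus I}$, and put $L=L_v(\tau)$ and $L'=L_v(\tau')$. Uniformly,
\[
\Prob(L=1)=\theta_v\big(1-(1+o(1))\theta_v\big),\qquad \Prob(L=2)=(1+o(1))\theta_v^2/2 .
\]
Let $f_v$ be the number of constraints at $v$ on whose other variables $\tau$ and $\tau'$ agree. There is a constant $B\ge1/q$ such that for $\ell,\ell'\in\{1,2\}$,
\[
\frac{\Prob(L=\ell,\,L'=\ell')}{\Prob(L=\ell)\,\Prob(L'=\ell')}
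\le\Big(1+O\Big(\frac{\deg v}{d^k}\Big)\Big)\Big(1+\frac{B^{f_v}-1}{d}\Big).
\]
\end{lemma}

Let $H(\sigma)$ be the number of $v\in I$ with $L_v(\sigma)=2$. Put $x=2^{m-1}$ if $1/2<t<\ln2$, and $x=1$ if $t\ge\ln2$.

\begin{proposition}\label{p:entropy}
If $t<1/2$, then w.h.p. $X=0$. If $t>1/2$, then $\lambda^{-1}\ln X\to s(x)$ in probability, and $H(\sigma)/\lambda\to x$ in probability for a uniform solution $\sigma$.
\end{proposition}

\begin{proof}
Condition on a typical $G$ as in Lemma~\ref{l:graph}.

\emph{Upper bounds.} Let $X_h$ count the solutions with $H=h$. An assignment $\tau$ that satisfies the inner constraints has $\prod_{v\in I}L_v(\tau)$ extensions to a solution. Hence $X_h$ is divisible by $2^h$. For fixed $\tau$, the $L_v(\tau)$ are independent of each other and of the inner tables. So for fixed $y>0$,
\begin{equation}\label{eq:gf}
\E\Big[\sum_hy^hX_h\,\Big|\,G\Big]
=\E X\prod_{v\in I}\Big(1+(y-1)\frac{2\Prob(L_v=2)}{\theta_v}\Big)
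=e^{\lambda(t-1+y+o(1))}.
\end{equation}
At $y=1/2$ the sum on the left is an integer, which settles the case $t<1/2$.

For $t>1/2$, Markov's inequality applied to \eqref{eq:gf} gives the following bounds w.h.p.
\begin{itemize}
\item For $y\le1$, at most $e^{\lambda(s(y)+o(1))}$ solutions have $H\le y\lambda$.
\item For $y\ge1$, at most $e^{\lambda(s(y)+o(1))}$ solutions have $H\ge y\lambda$.
\item For $y\ge1/2$, the integer $\sum_{h\ge y\lambda}2^{-h}X_h$ is at most $e^{\lambda(\Sigma(y)+o(1))}$. In particular, if $x<1$ and $y>x$, no solution has $H\ge y\lambda$.
\end{itemize}
The function $s$ increases strictly on $(0,1]$ and decreases strictly afterwards. Both claims therefore follow once we show that w.h.p. $X\ge e^{\lambda(s(y)-o(1))}$ for each fixed $y\in(1/2,x)$.

\emph{Lower bound.} For such $y$ we have $\Sigma(y)>0$. Let $h=\lfloor y\lambda\rfloor$. Call $\tau$ \emph{good} if it satisfies the inner constraints, $L_v(\tau)=2$ for exactly $h$ variables of $I$, and $L_v(\tau)=1$ for the rest. Let $\hat X$ count the good $\tau$, and let $\mu=\E[\hat X\mid G]$. The $h$th elementary symmetric function of nonnegative numbers $z_v$ is at least $(\sum z_v-h\max z_v)_+^h/h!$. Applying this to $z_v=\Prob(L_v=2)/\Prob(L_v=1)$ gives
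\[
\mu\ge\E X\cdot e^{-(1+o(1))\lambda}\,\frac{((1-o(1))\lambda/2)^h}{h!}=e^{\lambda(\Sigma(y)-o(1))}.
\]

Consider first the pairs $\tau,\tau'$ that differ on a set $U$ with $|U|\le n$. For $\tau'$, keep only the requirement that the inner constraints hold. Each inner constraint meeting $U$ costs a further factor of at most $q$. By Lemma~\ref{l:graph}, these pairs contribute to $\E[\hat X^2\mid G]$ at most
\[
\mu\prod_{v\notin I}(1+q^{-C}\theta_v)=\mu e^{o(\lambda)}=o(\mu^2).
\]

For any other pair, let $f$ be the number of inner constraints on whose scopes $\tau$ and $\tau'$ agree. Lemma~\ref{l:L} and $M/d^k\to0$ give
\[
\frac{\Prob(\tau,\tau'\text{ good})}{\Prob(\tau\text{ good})^2}\le(1+o(1))\,q^{-f}\prod_{v\in I}\Big(1+\frac{B^{f_v}-1}d\Big).
\]
Extend $\tau$ and $\tau'$ by independent uniform values on $I$, and let $Z$ be the set on which the extensions agree. The product over $I$ is the expectation of $B$ raised to the number of non-inner scopes contained in $Z$. Let $M(Z)$ be the number of all scopes contained in $Z$. Averaging over $\tau$ and $\tau'$, we find that these pairs contribute at most
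\[
(1+o(1))\mu^2\big(1+\Lambda_1+B^{|I|\ln^2N}\Lambda_2\big),
\]
where
\[
\Lambda_1=\E_Z\big[B^{M(Z)}-1;\ |Z|\le\delta N\big],\qquad
\Lambda_2=\E_Z\big[q^{-M(Z)};\ \delta N<|Z|<N-n\big].
\]
Here $Z$ contains each variable independently with probability $1/d$, and $\delta$ comes from Lemma~\ref{l:pairs}(b). By that lemma, the unconditional means of $\Lambda_1$ and $\Lambda_2$ are $o(1)$ and at most $e^{-n}$. Since $|I|\ln^2N=o(n)$, w.h.p. $G$ satisfies $\E[\hat X^2\mid G]\le(1+o(1))\mu^2$. Hence w.h.p. $X\ge2^h\hat X\ge2^h\mu/2\ge e^{\lambda(s(y)-o(1))}$.
\end{proof}

We have $s(1)=t$, and $s(x)=x\ln2<t$ when $x<1$. This proves Theorem~\ref{th:cond}(c) and the entropy statements in parts (a) and (b). From now on $t>1/2$.

\subsection{Organization of clusters}

We need an exact rule for inserting tuples into tables of fixed size. Generate each table as the first $qd^k$ entries of a uniformly random ordering of $D^k$. Condition on $G$, and let $T$ prescribe at most two tuples for each table. Write $T\subseteq F$ if all of them are allowed, and $F\cup T$ for the instance in which they are made allowed.

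Define $\tilde F$ by extending each table by the next few entries of its ordering. The numbers of extra entries are independent of each other and of the orderings. For each table, this number is distributed as the number of prescribed tuples that a random table forbids. Then, for every function $f$,
\begin{equation}\label{eq:insert}
\Prob(T\subseteq F\mid G)\;\E[f(F\cup T)\mid G]=\E\big[\one\{T\subseteq F\}f(\tilde F)\mid G\big].
\end{equation}
Indeed, compare $F\cup T$ with $\tilde F$ conditioned on $T\subseteq F$. In both, the tables are independent and have the same size distribution. In both, given its size, a table is uniform among the sets that contain the prescribed tuples.

As a first consequence, extra allowed tuples around a uniform solution obey essentially the same union bound as around a planted one.

\begin{lemma}\label{l:palm}
For each assignment $\sigma$, let $\mathcal T(\sigma)$ be a family of sets $T$ as above, depending only on $G$ and $\sigma$, none of which contains a tuple used by $\sigma$. Suppose that $\sum_{T\in\mathcal T(\sigma)}q^{|T|}\le R(G)$ for all $\sigma$. Let $\Phi(\sigma)$ count the $T\in\mathcal T(\sigma)$ with $T\subseteq F$. Then, uniformly in $K>0$,
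\[
\E\langle\one\{\Phi\ge K\}\rangle\le\E\min(1,2R/K)+o(1).
\]
\end{lemma}

\begin{proof}
Let $F^+$ extend every table by its next two entries, and let $X^+=X(F^+)$. Given $F^+$, each of its solutions fails in $F$ with probability at most $2M/(qd^k)=o(1)$. So w.h.p. $X\ge X^+/2$.

Apply \eqref{eq:insert} to $f=\one\{\sigma\in\Sol\}/X$. The assignment $\sigma$ solves $F\cup T$ exactly when it solves $F$, and $F\subseteq\tilde F\subseteq F^+$. Therefore
\[
\E\Big[\frac{\one\{T\subseteq F,\ \sigma\in\Sol(F)\}}{X^+}\,\Big|\,G\Big]\le q^{|T|}\,\E\Big[\frac{\one\{\sigma\in\Sol(F)\}}{X}\,\Big|\,G\Big].
\]
Summing over $T$ and $\sigma$ gives $\E[(X/X^+)\langle\Phi\rangle\mid G]\le R$. Now use Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cond}(d)]
Call $U\subseteq V$ connected if it is connected under the neighbor relation, and let $\bar M(U)$ be the number of scopes meeting $U$. Appendix~\ref{app:graph} shows that, uniformly for $u\le n$,
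\begin{equation}\label{eq:conn}
\E\sum_{U\text{ connected},\ |U|=u}d^uq^{\bar M(U)}\le N\cdot N^{-(\gamma-o(1))u}.
\end{equation}
Consider the assignments that differ from $\sigma$ exactly on a connected set of size in $(1/\gamma,n]$. Apply Lemma~\ref{l:palm}, with $K=1$, to the sets of new tuples that these assignments use. By \eqref{eq:conn}, $\E R\to0$. So for a uniform solution $\sigma$, w.h.p. none of these assignments is a solution.

Let $\sigma'$ lie in the cluster of $\sigma$. By Lemma~\ref{l:sep}, we may assume that they differ on at most $n$ variables. Split this set into connected components. No scope meets two components, so changing $\sigma$ to $\sigma'$ on any union of components gives a solution. Each component therefore has at most $1/\gamma$ variables, and changing the components in turn leads from $\sigma$ to $\sigma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:PD}(b)]
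Since $2\gamma\ge\gamma'>1$, the components in the previous proof are single variables. Let $z\le2$ attain the maximum in \eqref{eq:gamma}. Then
\[
\E\sum_v\theta_v^z=Nd^z\big(1-(1-q^z)k/N\big)^M=(1+o(1))N^{1-\gamma'} .
\]
So w.h.p. $\sum_v\theta_v^z\le N^{-\varepsilon}$ for some fixed $\varepsilon>0$, and hence $\sum_v\theta_v^2\le N^{-\varepsilon}$.

Apply Lemma~\ref{l:palm} to the sets $T$ that give one variable two alternative values, or give two neighbors one alternative value each. We may take $R=\sum_v\theta_v^2+\sum\theta_u\theta_v$, where the second sum is over pairs of neighbors. W.h.p. this is at most $(1+k\ln^2N)\sum_v\theta_v^2=o(1)$. Thus w.h.p. every variable of a uniform solution has at most one alternative value, and no two variables that have one are neighbors. The cluster is the cube spanned by these alternatives.

In any subsequential limit, the ratio of two positive weights is therefore a power of $2$. Under $\mathrm{PD}(m',0)$, the ratio $w_2/w_1$ has a continuous law.
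\end{proof}

\subsection{Enlarging a single cluster}

For an assignment $\sigma$, a variable $v$ and a set $A\subseteq D\setminus\{\sigma_v\}$, let $T(\sigma,v,A)$ consist of the tuples needed to make every value in $A$ available at $v$. Inserting these tuples does not change $L_u(\sigma)$ for $u\ne v$. It could, however, create a large cluster elsewhere. The next lemma rules this out without assuming anything about the cluster weights.

\begin{lemma}\label{l:forward}
Fix $\eta>0$ and $\ell\in\{2,3\}$. Condition on $\deg v=j$, where $j=O(\ln N)$ and $\theta=dq^j\le N^{-\eta}$. If $X>0$, choose a uniform solution $\sigma$ and a uniform set $A\subseteq D\setminus\{\sigma_v\}$ of size $\ell-1$. With probability $1-o(1)$, uniformly in $j$, either $X=0$ or all of the following hold: $L_v(\sigma)=1$, inserting $T(\sigma,v,A)$ multiplies the size of the cluster of $\sigma$ by exactly $\ell$, and it creates only $o(X)$ solutions outside that cluster.
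\end{lemma}

\begin{proof}
Condition also on $F_v$, which we may take to be separated by Lemma~\ref{l:sep}. Its clusters have the form $K_i\times D$ with $K_i\subseteq D^{V\setminus\{v\}}$. After any constraints are added to $F_v$, the clusters are the nonempty intersections of the solution set with the sets $K_i\times D$. The $j$ constraints at $v$ are still independent, and each has $k-1$ further variables chosen uniformly. Let $\bar L_i$ be the average of $L_v$ over $K_i$, so that $X=\sum_i|K_i|\bar L_i$.

Put $\omega=\ln N$ and $\rho_i=\min(1,|K_i|/\zeta)$, where the scale $\zeta\ge1$ is chosen as follows. If $F_v$ has fewer than $\omega/\theta$ clusters, let $\zeta=1$. Otherwise choose $\zeta$ so that $\sum_i\rho_i=\omega/\theta$. In both cases $\sum_i\rho_i\le\omega/\theta$.

\emph{Step 1: w.h.p. $X=0$ or $X\ge\zeta$.} In the first case this is trivial. In the second case $X/\zeta\ge\sum_i\rho_i\bar L_i$, and this sum has mean $\omega$. We have $\E\bar L_i^2\le\theta+\theta^2$. Members of different sets $K_i$ agree on at most $n/2$ variables, so for $i\ne i'$,
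\[
\E[\bar L_i\bar L_{i'}]\le d^2(q^2+n/N)^j=(1+o(1))\theta^2 .
\]
The sum thus has variance at most $2\omega+o(\omega^2)$, and w.h.p. it exceeds $1$.

\emph{Step 2: the cluster of $\sigma$.} On the event $X\ge\zeta$, the probability of choosing $\sigma$ in $K_i\times D$ is
\[
|K_i|\bar L_i/X\le\rho_i\big(\one\{\bar L_i>0\}+\bar L_i\big).
\]
Let $f_i$ count the constraints at $v$ that contain another variable not frozen in $K_i$. It is dominated by a $\mathrm{Binomial}(j,kn/N)$ variable, so $\E[q^{-f_i};f_i\ge1]=O(jn/N)$. Given the scopes, $\E\bar L_i=\theta$. Also $\Prob(\bar L_i>0)\le dq^{j-f_i}$, since some value must pass the $j-f_i$ constraints whose other variables are frozen. If $f_i=0$, then $L_v$ is constant on $K_i$ and $\E[1+\bar L_i;\bar L_i\ge2]\le2\theta^2$.

Hence the probability that $X\ge\zeta$ and $\sigma$ lies over some $K_i$ with $f_i\ge1$ or $\bar L_i\ge2$ is at most
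\[
\sum_i\rho_i\,O(\theta jn/N+\theta^2)=O\big(\omega(jn/N+\theta)\big)=o(1).
\]
In the remaining case $f_i=0$ and $\bar L_i=1$. The cluster of $\sigma$ is then $K_i\times\{\sigma_v\}$, and the insertion turns it into $K_i\times(\{\sigma_v\}\cup A)$.

\emph{Step 3: the other clusters.} Fix $i\ne i'$, a value $b$, and a set $A\not\ni b$. At most $3n$ variables are not frozen in $K_i$, not frozen in $K_{i'}$, or frozen to the same value in both. Let $f$ count the constraints at $v$ that contain such a variable other than $v$. Then $\E q^{-f}=1+o(1)$.

Suppose that $f_i=0$, and insert the tuples that make $A$ available over $K_i$. Let $J$ be the number of new solutions over $K_{i'}$. Each gives $v$ a value in $A$, so $\min(1,J/\zeta)\le2\rho_{i'}$. In $j-f$ of the constraints, such a solution uses a tuple that is determined by its value at $v$, was not inserted, and is not used over $K_i$. Consequently
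\[
\E\big[\one\{f_i=0,\ b\text{ is available over }K_i\}\min(1,J/\zeta)\big]\le4\rho_{i'}\E q^{2j-f}=O(\rho_{i'}q^{2j}).
\]
If $X\ge\zeta$, $f_i=0$ and $\bar L_i=1$, then $\sigma$ lies over $K_i$ with probability at most $\rho_i$. Multiply the last bound by $\rho_i$, average over $A$, and sum over $i$, $i'$ and $b$. The result is
\[
O\big((\omega/\theta)^2dq^{2j}\big)=O(\omega^2/d)=o(1).
\]
So, outside an event of probability $o(1)$, the number of new solutions in other clusters is $o(\zeta)$, which is $o(X)$.
\end{proof}

We double clusters using the set $I_2=I$. When $\gamma'<1$ we also triple them, using the set $I_3$ of variables of degree $\lceil\beta r^*\ln N\rceil$. Put
\[
\lambda_\ell=\E\sum_{v\in I_\ell}\frac{\theta_v^{\ell-1}}{(\ell-1)!},\qquad
Y_\ell(\sigma)=\frac{\#\{v\in I_\ell:L_v(\sigma)=\ell\}}{\lambda_\ell}.
\]
Appendix~\ref{app:graph} shows that, for $\gamma'<1$, a constant $\beta>1$ can be chosen so that
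\begin{equation}\label{eq:I3}
\lambda_\ell\to\infty,\qquad \frac1{\lambda_\ell}\sum_{v\in I_\ell}\frac{\theta_v^{\ell-1}}{(\ell-1)!}\to1\ \text{ in }L^1
\end{equation}
holds for $\ell=3$. For $\ell=2$ it is part of Lemma~\ref{l:graph}. Since $\beta>1$, $\theta_v$ is polynomially small on $I_3$. By Proposition~\ref{p:entropy}, $Y_2\to x$ in probability. Lemma~\ref{l:palm}, applied to the sets $T(\sigma,v,A)$ with $v\in I_3$ and $|A|=2$, shows that $Y_3$ is tight. If $\gamma'\ge1$ we set $Y_3=0$.

Let $W$ be the weight of the cluster of $\sigma$, and let $w'$ be the ranked sequence of the other weights. The pair $(W,w')$ lies in
\[
\Delta=\Big\{(W,w'):\ W\ge0,\ w'_1\ge w'_2\ge\dots\ge0,\ W+\sum_iw'_i\le1\Big\},
\]
which is compact in the supremum norm. Write $\xi=\xi(F,\sigma)=(Y_2,Y_3,W,w')$. Multiplying the marked cluster by $z>0$ corresponds to the continuous map
\[
\Theta_z\xi=\Big(Y_2,\ Y_3,\ \frac{zW}{1+(z-1)W},\ \frac{w'}{1+(z-1)W}\Big),\qquad \Theta_z\Theta_{z'}=\Theta_{zz'} .
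\]

\begin{proposition}\label{p:switch}
Let $\ell=2$, or let $\ell=3$ and $\gamma'<1$. For every continuous, compactly supported $g$ on $[0,\infty)^2\times\Delta$,
\[
\E\langle Y_\ell\,g(\xi)\rangle=\E\Big\langle\frac{g(\Theta_\ell\xi)}{1+(\ell-1)W}\Big\rangle+o(1).
\]
\end{proposition}

\begin{proof}
Given $G$, take $v\in I_\ell$, an assignment $\sigma$, and a set $A\not\ni\sigma_v$ of size $\ell-1$. Apply \eqref{eq:insert} to $T=T(\sigma,v,A)$ and
\[
f=\one\{\sigma\in\Sol,\ L_v(\sigma)=\ell\}\,g(\xi)/X .
\]
Sum over $v$, $\sigma$ and $A$, average over $G$, and divide by $\lambda_\ell$. We evaluate the two sides.

\emph{The left side of \eqref{eq:insert}.} There are $\binom{d-1}{\ell-1}$ choices of $A$, and
\[
\binom{d-1}{\ell-1}\Prob(T\subseteq F\mid G)=\binom{d-1}{\ell-1}q_{\ell-1}^{\deg v}=(1+o(1))\frac{\theta_v^{\ell-1}}{(\ell-1)!}.
\]
Up to $o(1)$, the left side is therefore
\[
\frac1{\lambda_\ell}\E\sum_{v\in I_\ell}\frac{\theta_v^{\ell-1}}{(\ell-1)!}
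\Big\langle\E_A\Big[\frac{X(F)}{X(F\cup T)}\,\one\{L_v(\sigma)=\ell\text{ in }F\cup T\}\,g\big(\xi(F\cup T,\sigma)\big)\Big]\Big\rangle .
\]
The expression in square brackets is bounded, and the insertion changes $Y_2$ and $Y_3$ by $o(1)$. By Lemma~\ref{l:forward}, we can replace that expression by $g(\Theta_\ell\xi)/(1+(\ell-1)W)$. Given $\deg v$, the mean absolute error is $o(1)$. For $\ell=2$ we bound the total error by summing over $I_0\supseteq I$, because membership in $I_0$ depends only on the degree. The new expression does not depend on $v$. By \eqref{eq:I3}, we obtain the right side of the proposition.

\emph{The right side of \eqref{eq:insert}.} The extended instance does not depend on $\sigma$ or $A$, so we denote it by $\tilde F^v$. Consider the average, over a uniform solution $\sigma$ of $\tilde F^v$, of
\[
\one\{L_v(\sigma)=\ell\text{ in }\tilde F^v,\text{ and the }\ell-1\text{ alternatives are available in }F\}\;g(\xi(\tilde F^v,\sigma)).
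\]
Call this average $\tilde\Psi_v$. The right side equals $\lambda_\ell^{-1}\E\sum_{v\in I_\ell}\tilde\Psi_v$. We compare $\tilde\Psi_v$ with $\Psi_v=\langle\one\{L_v=\ell\}g(\xi)\rangle$, whose sum over $I_\ell$ is $\lambda_\ell\langle Y_\ell g(\xi)\rangle$.

Given $\tilde F^v$, the instance $F$ arises by deleting at most two uniformly random tuples from each table at $v$. Call a solution of $\tilde F^v$ \emph{stable} if it solves $F$ and, for every variable $u$, the number $\min(L_u,4)$ is the same in both instances. For this it suffices that at most $3k+1$ specified tuples survive in each table at $v$. The fraction $\varphi_v$ of unstable solutions thus has mean $O(d^{-k}\ln N)$.

Let $\varepsilon\to0$ so slowly that $N\ln N/(\varepsilon d^k)\to0$. Suppose that $F_v$ is separated and $\varphi_v\le\varepsilon$. The clusters of $F$ are then the nonempty intersections of $\Sol(F)$ with the clusters of $\tilde F^v$, and $X(F)\ge(1-\varepsilon)X(\tilde F^v)$. For stable $\sigma$, the two instances give the same $Y_2$ and $Y_3$, and their pairs $(W,w')$ differ by $O(\varepsilon)$. Choose $K$ such that $g=0$ when $Y_\ell>K$. By uniform continuity, in all cases,
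\[
|\tilde\Psi_v-\Psi_v|\le o(1)\,\langle\one\{L_v=\ell,\ Y_\ell\le K\}\rangle+O(\varphi_v/\varepsilon)+O(\one\{F_v\text{ is not separated}\}).
\]
Summed over $v\in I_\ell$, the first term is $o(K\lambda_\ell)$. The other two have total mean $o(1)$, by the choice of $\varepsilon$ and Lemma~\ref{l:sep}.
\end{proof}

\subsection{Weights of clusters}

The law of $\xi$ is tight, and $\Prob(X>0)\to1$. Take any subsequence along which $\xi$ converges in law. In this subsection $\xi=(x,Y_3,W,w')$ denotes the limit. Proposition~\ref{p:switch} gives
\begin{align}
x\,\E g(\xi)&=\E\frac{g(\Theta_2\xi)}{1+W},\label{eq:two}\\
\E[Y_3\,g(\xi)]&=\E\frac{g(\Theta_3\xi)}{1+2W}\qquad\text{if }\gamma'<1.\label{eq:three}
\end{align}
These are equalities between Radon measures, so they hold for every nonnegative measurable $g$.

\begin{proof}[End of the proof of Theorem~\ref{th:cond}]
If $t\ge\ln2$, then $x=1$. Taking $g=1$ in \eqref{eq:two} gives $W=0$ almost surely. Since $w_1^2\le\langle W\rangle$ at finite $N$, part (a) follows.

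If $1/2<t<\ln2$, then $1/2<x<1$. Taking $g=\one\{W=0\}$ and $g=\one\{W=1\}$ gives
\[
x\,\Prob(W=0)=\Prob(W=0),\qquad x\,\Prob(W=1)=\tfrac12\Prob(W=1).
\]
So $0<W<1$ almost surely in every subsequential limit. By compactness,
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\E\langle\one\{\min(W,1-W)\le1/K\}\rangle=0 .
\]
At finite $N$ and for $K\ge2$, we have $\sum_{i>K}w_i\le\langle\one\{W\le1/K\}\rangle$ and $\one\{w_1>1-1/K\}\le2\langle\one\{W>1-1/K\}\rangle$. Part (b) follows by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:PD}(a)]
For measurable $h\ge0$, put $\nu(h)=\E[h(\xi)/W]$. Substituting $g=h/W$ in \eqref{eq:two} and \eqref{eq:three}, and using $2x=2^m$, gives
\[
\nu(h\circ\Theta_2)=2^m\nu(h),\qquad \nu(h\circ\Theta_3)=\nu(3Y_3h).
\]
For each integer $b\ge0$, let $z_b$ be the number in $[1,2)$ of the form $3^b2^{-a}$ with $a$ an integer. The maps $\Theta_z$ leave $Y_3$ fixed, so iteration gives
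\begin{equation}\label{eq:iterate}
\nu(h\circ\Theta_{z_b})=z_b^m\,\nu\big((3^{1-m}Y_3)^bh\big).
\end{equation}

We first identify $Y_3$. The map $\Theta_{z_b}$ multiplies $W$ by a factor between $1$ and $2$. For $h=\one\{W\ge\varepsilon\}$, the left side of \eqref{eq:iterate} is therefore at most $2/\varepsilon$. Letting $b\to\infty$ and then $\varepsilon\to0$ shows that $Y_3\le3^{m-1}$ almost surely. For $h=\one\{W\ge\varepsilon,\ Y_3<3^{m-1}\}$, the left side is at least $\nu(h)$, while the right side tends to $0$ by dominated convergence. Hence $Y_3=3^{m-1}$ almost surely, and
\begin{equation}\label{eq:scale}
\nu(h\circ\Theta_z)=z^m\nu(h)\qquad\text{for all }z\in\{z_0,z_1,\dots\}.
\end{equation}
This set is dense in $[1,2]$, because $\ln3/\ln2$ is irrational.

Let $(w_i)$ be the ranked sequence formed by $W$ and the entries of $w'$, and let $w^{(i)}$ be this sequence with $w_i$ removed. For $h=h(W,w')$ we claim that
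\begin{equation}\label{eq:bias}
\nu(h)=\E\sum_{i:\,w_i>0}h(w_i,w^{(i)}).
\end{equation}
At finite $N$ this holds because $\sigma$ picks a cluster with probability equal to its weight. If $h$ is continuous and vanishes for $W\le\varepsilon$, both sides are expectations of bounded continuous functions on $\Delta$, so the identity passes to the limit. Such $h$ determine both measures on $\{W>0\}$, which proves the claim. Taking $h=W$ shows that $\sum_iw_i=1$ almost surely.

Now draw independent samples from $(w_i)$, and group together the samples that are equal. Consider a given partition of the first $a$ samples into blocks of sizes $a_1,\dots,a_l$. By \eqref{eq:bias}, its probability is
\[
P(a_1,\dots,a_l)=\nu(h),\qquad h=W^{a_1}\sum_{i_2,\dots,i_l\text{ distinct}}(w'_{i_2})^{a_2}\cdots(w'_{i_l})^{a_l}.
\]
For this $h$ we have $h/W\le1$ and $h\circ\Theta_z=z^{a_1}(1+(z-1)W)^{-a}h$. Both sides of \eqref{eq:scale} are thus smooth in $z$, and they agree on all of $[1,2]$. Differentiating at $z=1$ gives $a_1\nu(h)-a\nu(Wh)=m\nu(h)$, that is,
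\[
P(a_1+1,a_2,\dots,a_l)=\frac{a_1-m}{a}\,P(a_1,\dots,a_l).
\]
By symmetry, the next sample joins a given block of size $a_i$ with probability $(a_i-m)/a$. It starts a new block with the remaining probability $lm/a$. This is the Chinese restaurant process with parameters $(m,0)$, whose ranked limiting block frequencies have law $\mathrm{PD}(m,0)$ \cite{PY,P}. By the law of large numbers, these frequencies are the $w_i$. So every subsequential limit is $\mathrm{PD}(m,0)$.

Finally, two independent solutions lie in the same cluster with probability tending to $\E W=P(2)=1-m$. By Lemma~\ref{l:sep}, they then agree on $N-o(N)$ variables, and otherwise they agree on $o(N)$ variables.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

For $\alpha>1/k$ and $p<1-1/k$, model RB has a condensed phase exactly when $\gamma<1$. The phase occupies $(\ln2-1/2+o(1))N^{1-\gamma}/\ln(1/q)$ constraints. Its width in $r$ is of order $N^{-\gamma}/\ln N$, so it is consistent with the fixed-density result of \cite{XZLG}. Growing domains make free variables rare, and the condensed phase shrinks in proportion to their number. It disappears only when that number stays bounded.

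Within the phase, the entropy is given by the same function of $t$ for all parameters, but the law of the weights also depends on arithmetic. When $\gamma'>1$, the dominant cluster sizes are powers of $2$. When $\gamma'<1$, variables with three available values appear. They are too few to change the entropy to leading order, yet they force the Poisson--Dirichlet law.

We have not determined the law of the weights for $\gamma'\ge1$, or the probability of satisfiability at $t=1/2$. Parameters outside \eqref{eq:ass} are also open. For $p>1-1/k$, we expect variables with many available values to contribute at leading order, so that Eq.~\eqref{eq:m} should change.

\appendix

\section{Concavity and the pair estimates}\label{app:pairs}

We prove Lemma~\ref{l:pairs}. Since $\E X\ge1$, we have $q^{-M}\le d^N$ and $M\le r^*N\ln N$.

(a) Put $\chi(y)=y-\ln(1+(p/q)y^k)/\ln(1/q)$. Then $\psi(a)\le\binom Na d^{-N\chi(a/N)}$. On $(0,1)$, the second derivative of $\chi$ has the sign of $py^k-(k-1)q$, which is negative because $kq>1$. So $\chi$ is concave, with
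\[
\chi(0)=\chi(1)=0,\qquad \chi'(0)=1,\qquad \chi'(1)=-\gamma/\alpha .
\]
Choose $c'$ with $c<c'<\min(\alpha,\gamma)$. There is $\delta>0$ such that $\alpha\chi(y)\ge c'\min(y,1-y,\delta)$ on $[0,1]$. Let $u=\min(a,N-a)$. If $n/2\le u\le\delta N$, then
\[
\psi(a)\le(eN^{1-c'}/u)^u\le(2eN^{c-c'})^{n/2}.
\]
If $u>\delta N$, then $\psi(a)\le2^NN^{-c'\delta N}$. Summing over $a$ gives the claim.

(b) Choose $\alpha'$ with $1/k<\alpha'<\min(\alpha,1)$. For $a\le N^{1-\alpha'}$, we have $M(a/N)^k=o(1)$ uniformly. For $N^{1-\alpha'}<a\le\delta N$, we have
\[
\pi(a)\le(eN^{\alpha'-\alpha})^a,\qquad (1+B(a/N)^k)^M\le N^{Br^*\delta^{k-1}a}.
\]
It suffices to take $\delta$ with $Br^*\delta^{k-1}<\alpha-\alpha'$.

(c) For $u\le n$,
\[
\E X\cdot\psi(N-u)\le\binom Nu d^u\big(q+p(1-u/N)^k\big)^M\le\frac{\big(Nde^{-p\kappa(1-kn/N)}\big)^u}{u!}.
\]
Sum over $u$ and use $\kappa n/N\to0$.

\section{The constraint hypergraph}\label{app:graph}

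\emph{Proof of Lemma~\ref{l:graph}.} Chernoff's bound shows that w.h.p. all degrees are at most $\ln^2N$. It also gives $\Prob(v\in I_0)\le e^{-(p^2/2-o(1))\kappa}=N^{-2c_0+o(1)}$, so w.h.p. $|I|\le N^{1-c_0}$.

Condition on the constraints containing $v$, and suppose that there are at most $\ln^2N$ of them. Fix an integer $K$ and any $K$ other variables. The number of remaining scopes that meet these variables is binomial with mean $(1+o(1))K\kappa$. If they all lie in $I_0$, this number is at most $(q+o(1))K\kappa$, which has probability at most $N^{-c_0K}$. Hence the conditional probability that $v$ has at least $K$ neighbors in $I_0$ is at most
\begin{equation}\label{eq:nb}
(kN^{-c_0}\ln^2N)^K .
\end{equation}

Next, $\E\theta_v=d(1-pk/N)^M=(1+o(1))\lambda/N$. Under the law of $G$ weighted by $\theta_v$, the degree of $v$ is binomial with mean $q\kappa+o(1)$, so $v\in I_0$ with probability $1-o(1)$. Together with \eqref{eq:nb} for $K=1$, this gives
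\[
\E\sum_{v\notin I}\theta_v=o(\lambda),\qquad \E\sum_{v\in I}\theta_v=(1+o(1))\lambda .
\]
For $u\ne v$, we have $\E\theta_u\theta_v=d^2(1-2pk/N+O(N^{-2}))^M=(1+o(1))(\lambda/N)^2$. Since $\theta_v\le1$ on $I$, it follows that $\E(\sum_{v\in I}\theta_v)^2\le(1+o(1))\lambda^2$. This proves the two $L^1$ limits.

Fix an integer $C_1>2/c$. The probability that some set of size $u\le n$ is met in two or more variables by at least $C_1u$ scopes is at most
\[
\sum_{u\le n}N^u\binom M{C_1u}\Big(\frac{ku}N\Big)^{2C_1u}\le\sum_{u\ge1}\Big[N\Big(\frac{ek^2Mn}{N^2}\Big)^{C_1}\Big]^u=o(1).
\]
So w.h.p. every $U$ with $|U|\le n$ meets at least $\sum_{v\in U}\deg v-kC_1|U|$ scopes, and any two variables share at most $2C_1$ scopes. By \eqref{eq:nb} with $K>2/c_0$, w.h.p. every variable has fewer than $K$ neighbors in $I_0$. A variable outside $I$ then lies in at most $2KC_1$ non-inner constraints. Take $C=(k+2K)C_1$.

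\medskip
\emph{Proof of \eqref{eq:conn}.} Explore a connected set $U$ of size $u$ from one of its variables in breadth-first order. List a constraint whenever it contains the current variable and reveals new variables of $U$. This produces $i<u$ distinct constraints. The set $U$ is determined by the root, the labels of these constraints, the number listed at each variable, and the positions of the new variables in each scope. These data can be chosen in at most $N\cdot M^i\cdot4^u\cdot2^{ku}$ ways.

Given the earlier listed constraints, each listed constraint contains the required variable with probability $k/N$. The unlisted constraints are independent of the listed ones, and there are at least $M-u$ of them. Each contributes a factor $1-(1+o(1))pku/N$ to the mean of $q^{\bar M(U)}$. The sum in \eqref{eq:conn} therefore has mean at most
\[
N\big(O(\kappa)\,d\,e^{-(1+o(1))p\kappa}\big)^u=N\cdot N^{-(\gamma-o(1))u}.
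\]

\medskip
\emph{Proof of \eqref{eq:I3} for $\ell=3$.} Let $j=\lceil\beta r^*\ln N\rceil$ and $P_i=e^{-\kappa}\kappa^i/i!$. Then $\Prob(\deg v=j)=(1+o(1))P_j$, and Stirling's formula gives
\[
\frac{\ln\lambda_3}{\ln N}\to1-r^*\Big(k-\beta+\beta\ln\frac\beta k\Big)-2\alpha(\beta-1).
\]
Let $z$ attain the maximum in \eqref{eq:gamma}, and try $\beta=kq^z$. Then $\beta\ge1$, and either $z=2$ or $\beta=1$. The limit above equals $1-\gamma'-\alpha(2-z)(\beta-1)=1-\gamma'>0$. After a slight increase of $\beta$, we have $\beta>1$ and still $\lambda_3\to\infty$. In particular $\E|I_3|\to\infty$.

Let $u\ne v$. Given $\deg v=j$, the number $i$ of scopes containing both is $\mathrm{Binomial}(j,(k-1)/(N-1))$. The probability that $u$ lies in exactly $j-i$ further scopes is $(1+o(1))P_{j-i}\le(1+o(1))(j/\kappa)^iP_j$. Since $\E(j/\kappa)^i=1+o(1)$, we get $\Prob(u,v\in I_3)\le(1+o(1))P_j^2$. Hence $|I_3|/\E|I_3|\to1$ in $L^2$. This proves the claim, because $\theta_v$ is constant on $I_3$.

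\section{Available values at one variable}\label{app:L}

We prove Lemma~\ref{l:L}. Write $j=\deg v$, $\theta=\theta_v$ and $f=f_v$. The factorial moments of $L$ are $\E(L)_i=(d)_iq_i^j\le\theta^i$, with $\E L=\theta$ and $\E(L)_2=(1+o(1))\theta^2$. Inclusion--exclusion gives the formulas for $\Prob(L=1)$ and $\Prob(L=2)$.

For the joint law we use the finite sum
\begin{equation}\label{eq:ie}
\Prob(L=\ell,L'=\ell')=\sum_{i\ge\ell,\ i'\ge\ell'}\frac{(-1)^{i-\ell+i'-\ell'}\,\E[(L)_i(L')_{i'}]}{\ell!\,(i-\ell)!\,\ell'!\,(i'-\ell')!}.
\end{equation}
Consider two lists of $i$ and $i'$ distinct values that have $a$ values in common. They are available for $\tau$ and $\tau'$ respectively with probability $q_{i+i'}^{j-f}q_{i+i'-a}^f$. There are at most $\binom ia(i')^ad^{i+i'-a}$ such pairs of lists. With $\varrho=q^{-f}/d$, it follows that
\begin{equation}\label{eq:fm}
0\le\E[(L)_i(L')_{i'}]-(d)_i(d)_{i'}q_{i+i'}^j\le\one\{f\ge1\}\,\theta^{i+i'}\big[(1+i'\varrho)^i-1\big].
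\end{equation}
For $i,i'\le d$, comparing the falling factorials term by term gives $1-O(ii'/d^k)\le q_{i+i'}/(q_iq_{i'})\le1$. Therefore
\[
\big|(d)_i(d)_{i'}q_{i+i'}^j-\E(L)_i\,\E(L')_{i'}\big|=O(jii'd^{-k})\,\theta^{i+i'}.
\]

If $\varrho\le1$, the bracket in \eqref{eq:fm} is at most $\varrho(1+i')^i$. The series $\sum_{i,i'}(1+i')^i/((i-\ell)!\,(i'-\ell')!)$ converges, and $\theta\le1$. Comparing \eqref{eq:ie} with the same formula for independent variables gives
\[
\big|\Prob(L=\ell,L'=\ell')-\Prob(L=\ell)\Prob(L'=\ell')\big|=O\big(jd^{-k}+\varrho\,\one\{f\ge1\}\big)\theta^{\ell+\ell'}.
\]
If $\varrho>1$, then $f\ge1$, and \eqref{eq:fm} gives directly
\[
\Prob(L=\ell,L'=\ell')\le\E[(L)_\ell(L')_{\ell'}]\le9\varrho^2\theta^{\ell+\ell'}.
\]
In both cases, the ratio in the lemma is at most $1+O(jd^{-k})+C_2\one\{f\ge1\}q^{-2f}/d$ for a constant $C_2$. The lemma follows with $B=(C_2+1)/q^2$.

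\end{document}
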